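# A DIRECT PROOF OF THE PCL-INDEXABILITY THEOREM FOR FINITE-STATE RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

Niño-Mora (2001) used partial conservation laws (PCL) to prove that a finite-state restless bandit is indexable if its active time differentials are positive over a given family of policies and an adaptive-greedy algorithm produces a monotone sequence. That sequence then consists of the Whittle indices. We prove this theorem by writing down a solution of the optimality equation: the integral, over the passive subsidy, of the active time of the candidate index policies. Checking it takes two short computations. The proof uses no linear programming, no evaluation of the candidate policies' rewards, and no pivoting or induction along them. It applies to the discounted criterion and, when every stationary policy is irreducible, to the time-average criterion, without a vanishing-discount limit.

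*Keywords:* Restless bandits; Whittle index; indexability; partial conservation laws; Markov decision chains

AMS Subject Classification: Primary 90C40; Secondary 90B36

## 1. Introduction

Some stochastic scheduling problems can be solved by attaching a number to each state and giving priority to larger numbers. Gittins [4] showed this for the classical multiarmed bandit. Whittle [13] extended the index to *restless* bandits, which may change state while passive. His index is defined only when the bandit is *indexable*: as a subsidy for passivity increases, the set of states where resting is optimal must grow from the empty set to the whole state space.

Niño-Mora [6] gave a general sufficient condition for this property. It concerns the *active time differentials* of a policy, which measure the extra active time caused by starting with the active rather than the passive action. Suppose that these are positive for every policy in a given family, and that an adaptive-greedy algorithm, descended from Klimov's [5], generates its indices in nonincreasing order. Then the bandit is indexable and the algorithm has computed its Whittle indices. This is the *PCL-indexability theorem* [6, Corollary 2].

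The proof in [6] builds on the conservation laws of Bertsimas and Niño-Mora [2]. It adjoins a calibrating project, derives decomposition laws by block elimination, and deduces PCL for the enlarged system. It then applies a general scheduling theorem and an index decomposition theorem. Proofs in wider settings appear in [7], [8] and [10], and versions for real state spaces in [9] and [11]. They rest on relations between the reward and work measures of the candidate policies.

The shortest earlier route that we know is to follow the optimal policy as the subsidy varies. Akbarzadeh and Mahajan [1] compute the index in this way. Gast, Gaujal and Khun [3, Lemma 2 and Theorem 1] use the same approach to justify a general indexability test. To obtain the theorem of [6] by this route one needs, besides the optimality equation, four steps:

- evaluate the reward of each candidate policy, and hence its advantage function;
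- identify the numbers produced by the algorithm's recursion with zeros of these functions;
- show that consecutive policies have the same advantages at each breakpoint;
- carry the signs of the advantages along the sequence of policies.

Our goal is a proof that needs none of these steps. The contribution has two parts.

1. We read the recursion of the algorithm as an integral formula for the rewards (Lemma 2). The general scheduling theorem [6, Theorem 1] follows from it in one line. That line is the original summation argument with the linear programs removed, and we claim no new idea for it.

2. We define a function as the integral of the candidate policies' active times, and check directly that it solves the optimality equation. This proves the PCL-indexability theorem under the hypotheses of [6], for the discounted criterion (Theorem 2) and, under irreducibility, for the time-average criterion (Theorem 3). The proof uses only Lemma 2 and the textbook verification lemma, which we also prove.

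The ingredients have precedents. Guessing a value function as an integral over a calibrating parameter, and then verifying it, is the method of Whittle's proof [12] of the Gittins theorem. Our guess is suggested by the familiar fact that the optimal value has slope minus the active time, as a function of the charge for activity (cf. [1, Lemma 2]). Identity (4.3) below is contained in [6, (4.3) and (4.6)]. Identity (4.5) is a finite-state counterpart of the marginal integration-by-parts identity in [11], where it is stated for the reward measures of threshold policies and imposed as hypothesis (PCLI3b). What we believe to be new is the order of the argument. Once the integral is taken as a *definition*, (4.5) is immediate and the integral of (4.3) is the optimality equation. There is no need to show beforehand that the function is the value of a policy.

Section 2 recalls the subsidy problem, and Section 3 gives the integral formula. Sections 4 and 5 prove the theorem under the two criteria. Section 6 contains an example, and Section 7 concludes.

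## 2. Whittle's subsidy problem and indexability

A restless bandit has state space $N=\{1,\dots,n\}$, a passive action $a=0$ and an active action $a=1$. Action $a$ has transition matrix $P^a$ and reward vector $R^a$. In addition, a subsidy $\gamma\in\mathbb R$ is paid whenever the passive action is taken. We write $S^c=N\setminus S$, and $\mathbf 1$ for the vector of ones.

Rewards are either discounted by a factor $0<\beta<1$ or averaged over time. We denote the second case by $\beta=1$, and in that case impose the ergodicity condition of [6] in the following form.

**Assumption 1.** *If $\beta=1$, every deterministic stationary policy has an irreducible transition matrix.*

A stationary policy $u$ takes the active action in state $i$ with probability $u_i$. Its transition matrix $P^u$ dominates a positive multiple of that of some deterministic policy, so it too is irreducible when $\beta=1$. A policy is *optimal* if it is best among stationary policies from every initial state. An action is *optimal in state $i$* if some optimal policy takes it there.

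**Definition 1.** (Whittle [13].) The bandit is *indexable* if the set of states in which the passive action is optimal grows monotonically from $\emptyset$ to $N$ as $\gamma$ goes from $-\infty$ to $+\infty$. The *Whittle index* of a state is the break-even subsidy at which it enters this set.

As in [6], we normalize the passive rewards to zero. Let $(\rho,h)$ solve $\rho\mathbf 1+h=R^0+\beta P^0h$, with $\rho=0$ if $\beta<1$. Subtract $\gamma+\rho+h_i-\beta(P^ah)_i$ from the reward for action $a$ in state $i$. The terms in $h$ telescope in expectation, so the objective changes by an amount that does not depend on the policy. We may therefore assume that

$$\text{the passive reward is } 0 \text{ and the active reward is } R_i-\gamma,$$

where $R=R^1-R^0+\beta(P^1-P^0)h$. If $R^0=0$, then $R=R^1$.

The only fact we need from dynamic programming is the standard verification lemma. Write $z^+=\max(z,0)$, componentwise for vectors.

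**Lemma 1.** (Verification.) *Fix $\gamma$. Let $V\in\mathbb R^n$ and $g\in\mathbb R$, with $g=0$ if $\beta<1$, and put*

$$\Delta=R-\gamma\mathbf 1+\beta(P^1-P^0)V. \tag{2.1}$$

*Suppose that the optimality equation*

$$g\mathbf 1+V-\beta P^0V=\Delta^+ \tag{2.2}$$

*holds. Then a stationary policy $u$ is optimal if and only if $u_i=1$ wherever $\Delta_i>0$ and $u_i=0$ wherever $\Delta_i<0$.*

*Proof.* The one-step rewards of $u$ are $r_i^u=u_i(R_i-\gamma)$. The vector $e=g\mathbf 1+V-r^u-\beta P^uV$ has components $e_i=\Delta_i^+-u_i\Delta_i\ge0$, so it vanishes exactly for the policies described. If $\beta<1$, the value vector of $u$ is

$$(I-\beta P^u)^{-1}r^u=V-\sum_{m\ge0}(\beta P^u)^me.$$

If $\beta=1$, its value is $\mu r^u=g-\mu e$, where $\mu$ is the strictly positive stationary distribution of $P^u$. In both cases the value is maximal exactly when $e=0$. ∎

## 3. Partial conservation laws

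In this section $R\in\mathbb R^n$ is any vector, and no Markov structure is used. Let $\mathcal F\subseteq2^N$ contain $\emptyset$, and suppose that each member other than $N$ can be enlarged by one element within $\mathcal F$. The set systems of [6] have these properties. Put $\mathcal F^c=\{S^c:S\in\mathcal F\}$, and let coefficients $A_i^S>0$ be given for $i\in S\in\mathcal F^c$.

The adaptive-greedy algorithm of [6] is recalled in the Appendix. It produces an ordering $\pi_1,\dots,\pi_n$ of $N$, sets $S_k=\{\pi_k,\dots,\pi_n\}\in\mathcal F^c$, numbers $y_k$ and indices $\gamma_i$. By construction,

$$R_{\pi_k}=\sum_{j=1}^kA_{\pi_k}^{S_j}\,y_j,\qquad \gamma_{\pi_k}=\sum_{j=1}^ky_j,\qquad 1\le k\le n. \tag{3.1}$$

We fix one run, with ties broken in any way, and call $R$ *admissible* if $\gamma_{\pi_1}\ge\dots\ge\gamma_{\pi_n}$. Put

$$\bar\gamma=\max_{i\in N}\gamma_i,\qquad S(t)=\{i\in N:\gamma_i\le t\},\quad t\in\mathbb R.$$

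**Lemma 2.** (The algorithm in integral form.) *If $R$ is admissible, then $S(t)\in\mathcal F^c$ for every $t$, and*

$$R_i=\bar\gamma A_i^N-\int_{\gamma_i}^{\bar\gamma}A_i^{S(t)}\,dt,\qquad i\in N. \tag{3.2}$$

*Proof.* For $2\le j\le n$ we have $S(t)=S_j$ on the interval $[\gamma_{\pi_j},\gamma_{\pi_{j-1}})$, whose length is $-y_j$. Outside these intervals $S(t)$ is $\emptyset$ or $N$. Since $y_1=\bar\gamma$ and $S_1=N$, (3.2) is the first equation in (3.1). ∎

We note in passing how the general scheduling theorem of [6] follows; it is not used later. Consider a system with job classes $N$ and a set $\mathcal U$ of policies that includes the priority policies. Let $x_i(u)$ be the performance measure of class $i$ under policy $u$, and put $W^S(u)=\sum_{i\in S}A_i^Sx_i(u)$.

**Definition 2.** (Niño-Mora [6].) The system satisfies *partial conservation laws* with respect to $\mathcal F$ if $W^N$ is constant on $\mathcal U$ and, for each $S\in\mathcal F^c$, every priority policy that ranks $S^c$ above $S$ minimizes $W^S$ over $\mathcal U$.

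**Theorem 1.** (Index policies under PCL.) *Suppose that the system satisfies PCL and that $R$ is admissible. Then $\sum_iR_ix_i(u)$ is maximized over $\mathcal U$ by every priority policy that ranks $i$ above $j$ whenever $\gamma_i>\gamma_j$.*

*Proof.* Multiplying (3.2) by $x_i(u)$ and summing gives

$$\sum_{i\in N}R_ix_i(u)=\bar\gamma\,W^N(u)-\int_{-\infty}^{\bar\gamma}W^{S(t)}(u)\,dt.$$

The first term is constant, and such a policy minimizes the integrand for every $t$. ∎

## 4. PCL-indexable restless bandits: discounted criterion

We return to the bandit of Section 2, with $0<\beta<1$. For $S\subseteq N$, let $T_i^S$ be the expected discounted active time, from state $i$, of the policy that is active exactly on $S$. Thus

$$T_i^S=\begin{cases}1+\beta(P^1T^S)_i,& i\in S,\\ \beta(P^0T^S)_i,& i\notin S.\end{cases} \tag{4.1}$$

Following [6], we label the active time differentials by the *passive* set:

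$$A^S=\mathbf 1+\beta(P^1-P^0)T^{S^c}. \tag{4.2}$$

Since $T^\emptyset=0$ and $T^N$ is a constant vector, $A^N=A^\emptyset=\mathbf 1$. In this notation, (4.1) for the active set $S^c$ reads

$$T_i^{S^c}-\beta(P^0T^{S^c})_i=\begin{cases}A_i^S,& i\notin S,\\ 0,& i\in S.\end{cases} \tag{4.3}$$

**Definition 3.** (Niño-Mora [6].) The bandit is *PCL-indexable* with respect to $\mathcal F$ if

(i) $A_i^S>0$ for all $i\in N$ and $S\in\mathcal F^c$; and

(ii) $R$ is admissible for the algorithm run with these coefficients.

It is *GCL-indexable* if (i) holds with $\mathcal F=2^N$.

We now prove the main result. Integrals are oriented, so that $\int_a^b=-\int_b^a$.

**Theorem 2.** (PCL-indexability: discounted criterion.) *Let $0<\beta<1$, and let the bandit be PCL-indexable with respect to $\mathcal F$. Then, in state $i$, the passive action is optimal if and only if $\gamma\ge\gamma_i$, and the active action is optimal if and only if $\gamma\le\gamma_i$. Hence the bandit is indexable, its Whittle indices are the $\gamma_i$, and the policy with active set $S(\gamma)^c\in\mathcal F$ is optimal.*

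*Proof.* Write $T(t)=T^{S(t)^c}$ and $A(t)=A^{S(t)}$. These are step functions, and $T(t)=0$ for $t\ge\bar\gamma$. Fix $\gamma$ and define

$$V=\int_\gamma^\infty T(t)\,dt=\int_\gamma^{\bar\gamma}T(t)\,dt. \tag{4.4}$$

By (4.2), and then (3.2) with $A_i^N=1$, the vector $\Delta$ in (2.1) has components

$$\Delta_i=R_i-\gamma+\int_\gamma^{\bar\gamma}\bigl(A_i(t)-1\bigr)\,dt=\int_\gamma^{\gamma_i}A_i(t)\,dt. \tag{4.5}$$

Since $A_i(t)>0$, the number $\Delta_i$ has the sign of $\gamma_i-\gamma$.

Now take $S=S(t)$ in (4.3) and integrate over $t\ge\gamma$. As $i\notin S(t)$ means $t<\gamma_i$, we obtain

$$V_i-\beta(P^0V)_i=\int_\gamma^{\max(\gamma,\gamma_i)}A_i(t)\,dt=\Delta_i^+. \tag{4.6}$$

This is the optimality equation (2.2), and Lemma 1 gives all the assertions. ∎

The remaining part of [6, Corollary 2] follows from the usual property of the greedy choice.

**Corollary 1.** *A GCL-indexable bandit satisfies the conclusions of Theorem 2 under any rewards.*

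*Proof.* Let $\mathcal F=2^N$ and $k\ge2$. Every $i\in S_k$ was a candidate in the maximum defining $y_{k-1}$, so $R_i-\sum_{j<k}A_i^{S_j}y_j\le0$. Hence $y_k\le0$, and $R$ is admissible. ∎

The derivation of (4.5) and (4.6) used only two properties of the numbers $\gamma_i$: the formula (3.2), and the weak sign condition

$$(\gamma_i-\gamma)\int_\gamma^{\gamma_i}A_i(t)\,dt\ge0,\qquad i\in N,\ \gamma\in\mathbb R. \tag{4.7}$$

It therefore also covers the weaker inequalities of [6, Assumption 3].

**Corollary 2.** *Suppose that, for each $S\in\mathcal F^c$, we have $A_i^S>0$ for $i\in S$ and $A_i^S\ge0$ for $i\notin S$. If $R$ is admissible, then the bandit is indexable, the policy with active set $S(\gamma)^c$ is optimal, and $\gamma_i$ is the largest subsidy at which both actions are optimal in state $i$.*

*Proof.* Condition (4.7) holds, so Lemma 1 applies with $\Delta_i$ given by (4.5). As a function of $\gamma$, this quantity is nonincreasing and vanishes at $\gamma_i$. It is negative for $\gamma>\gamma_i$, because $i\in S(t)$ for $t\ge\gamma_i$. It tends to $+\infty$ as $\gamma\to-\infty$, because $A^\emptyset=\mathbf 1$. The assertions follow. ∎

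## 5. PCL-indexable restless bandits: time-average criterion

Let $\beta=1$, and let Assumption 1 hold. For the policy that is active exactly on $S$, let $\tau^S$ be the long-run fraction of active time. Let $T^S$ now be the solution, with $T_1^S=0$, of the Poisson equation

$$\tau^S+T_i^S=\begin{cases}1+(P^1T^S)_i,& i\in S,\\ (P^0T^S)_i,& i\notin S.\end{cases} \tag{5.1}$$

Define $A^S$ by (4.2) with $\beta=1$. These are the coefficients of [6, Section 5], and Definition 3 now refers to them. We have $\tau^\emptyset=0$ and $T^\emptyset=T^N=0$, so again $A^N=A^\emptyset=\mathbf 1$.

**Theorem 3.** (PCL-indexability: time-average criterion.) *Under Assumption 1, Theorem 2 and Corollaries 1 and 2 hold for $\beta=1$.*

*Proof.* Define $V$ by (4.4), and put $g=\int_\gamma^\infty\tau^{S(t)^c}dt$. The computation (4.5) is unchanged. By (5.1), identity (4.3) holds with $\tau^{S^c}$ added to its left-hand side. Hence (4.6) holds with $g$ added to its left-hand side. This is (2.2), so Lemma 1 applies as before. The proofs of the corollaries are unchanged. ∎

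## 6. Example

Condition (4.7) can hold even when some differentials are negative. To illustrate this, we take the bandit of [6, Section 6.2], given there as one that is indexable but not PCL-indexable. It has $\beta=\frac34$, $R=(0,0,-\frac{14}9)$ and

$$P^1=\begin{bmatrix}\frac19&0&\frac89\\[2pt] \frac13&\frac13&\frac13\\[2pt] \frac13&\frac13&\frac13\end{bmatrix},\qquad P^0=\begin{bmatrix}0&1&0\\[2pt] \frac13&\frac13&\frac13\\[2pt] \frac19&0&\frac89\end{bmatrix}.$$

Equation (4.1) gives $T^{\{2\}}=\frac1{33}(48,64,12)$ and $T^{\{2,3\}}=\frac15(12,16,16)$, so that

$$A^{\{1,3\}}=\left(-\tfrac1{11},\,1,\,\tfrac{52}{33}\right),\qquad A^{\{1\}}=\left(\tfrac{14}{15},\,1,\,\tfrac{13}{15}\right).$$

Formula (3.2) is satisfied by $\gamma_1=-\frac{13}{12}$, $\gamma_2=0$ and $\gamma_3=-\frac{77}{78}$.

For states 2 and 3 the integrand in (4.5) is positive. For state 1, the piecewise linear function $\Delta_1$ is positive for $\gamma<\gamma_1$. It falls to $-\frac7{78}$ at $\gamma_3$, returns to $0$ at $\gamma=0$, and is negative afterwards. Thus (4.7) holds. By Lemma 1, the passive action is optimal in state $i$ exactly when $\gamma\ge\gamma_i$, so the bandit is indexable with these indices.

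## 7. Concluding remarks

The PCL-indexability theorem follows from integrating two linear identities for active times over the subsidy. The definition (4.2) integrates to the advantage of the active action, and the evaluation equation (4.3) integrates to the optimality equation. The adaptive-greedy algorithm supplies the constants of integration, so that the advantage in state $i$ vanishes at $\gamma_i$. Positivity is needed only to fix its sign.

We have treated the finite-state, two-action model of [6]. We make no claim about the extensions to countable or real state spaces, or to several actions, studied in [8]–[11].

## Appendix. The adaptive-greedy algorithm

This is the algorithm of [6], with the admissibility test moved to the end.

**Input:** $R$, the family $\mathcal F$, and coefficients $A_i^S>0$ for $i\in S\in\mathcal F^c$.

**Initialization:** let $S_1:=N$.

**Loop:** for $k=1,\dots,n$:

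1. let
$$y_k:=\max\left\{\frac{R_i-\sum_{j<k}A_i^{S_j}y_j}{A_i^{S_k}}\ :\ i\in S_k,\ S_k\setminus\{i\}\in\mathcal F^c\right\};$$
2. choose $\pi_k$ attaining this maximum;
3. let $\gamma_{\pi_k}:=y_1+\dots+y_k$ and $S_{k+1}:=S_k\setminus\{\pi_k\}$.

**Output:** the ordering $\pi$ and the indices $\gamma_i$. The input is admissible if $y_2,\dots,y_n\le0$.
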